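\documentclass[a4paper]{article}
\usepackage{times,xspace,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\wl}{\mathsf{2\text{-}WL}}
\newcommand{\walk}[1]{\mathsf{W}[#1]}
\newcommand{\MPNN}{MPNN\xspace}
\newcommand{\MPNNs}{MPNNs\xspace}

\title{Trading Feature Dimension for Rounds in\\ Walk Message Passing Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
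\maketitle

\begin{abstract}
Walk message passing neural networks ($\ell$-walk \MPNNs) can simulate the $\ell$-walk refinement procedure $\walk{\ell}$, and hence the two-dimensional Weisfeiler-Leman test ($\wl$). For graphs with $n$ vertices and arbitrary labels in $\Rb^s$, the original simulation by Geerts uses dimensions that explode from round to round, and he asked whether a constant dimension is possible. The best bound so far, for continuous networks that work on all such graphs at once, is $2n^2s+1$. We show that dimension $2s+1$ suffices to distinguish graphs. More generally, for every $w>s$, one analytic network with $w$ channels, feature dimension $s+w$ and $T+2+\lfloor n^2s/w\rfloor$ rounds distinguishes all pairs of graphs that $\walk{\ell}$ distinguishes in $T$ rounds. Almost every choice of weights has this property.

We also prove that the additional rounds are necessary. In any continuous $\ell$-walk \MPNN that distinguishes the graphs distinguished by three rounds of $\wl$, the dimensions of all rounds add up to $\Omega(n^2s)$. This holds for every $\ell$ and every read-out function. As a consequence, for fixed $\ell$, the number of rounds needed to match $\wl$ with $w$ channels is $\Theta(n+n^2s/w)$.
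\end{abstract}

\section{Introduction}
Message passing neural networks (\MPNNs) \citep{gilmer} can tell two graphs apart only if the one-dimensional Weisfeiler-Leman test can \citep{morris,xu}. To reach the stronger test $\wl$, \citet{maron} store features on pairs of vertices and multiply the resulting matrices. \citet{geerts} placed these second-order networks in the class of $\ell$-walk \MPNNs, in which a pair of vertices aggregates features along all walks of length $\ell$ that connect it. His main result is that $\ell$-walk \MPNNs have exactly the expressive power of the $\ell$-walk refinement procedure $\walk{\ell}$ of \citet{lichter}.

The cost of this simulation depends on the labels. For labels from a countable set, one number per pair is enough. For labels in $\Rb^s$, \citet{geerts} uses multi-symmetric polynomials, and the feature dimension in round $t$ is $s_t=\binom{n^{\ell-1}+\ell s_{t-1}}{\ell s_{t-1}}$. On ten vertices with scalar labels, this exceeds $6\cdot10^{14}$ in the second round. He left open whether real labels can be handled in constant, or at least small, dimension.

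Later work has reduced the dimension considerably. With analytic activation functions, one-dimensional features suffice for standard \MPNNs on countable label sets \citep{amir,bravo}. For second-order networks with $\ell=2$, \citet{hordan} show that one channel suffices to distinguish any \emph{given} pair of graphs that $\wl$ distinguishes. They also show that $2D+1$ channels suffice for all pairs from a $D$-dimensional family. For the family of all graphs with $n$ vertices and labels in $\Rb^s$ this amounts to $2n^2s+1$ channels in every round, which is the best bound we know of. On the negative side, continuous encodings of multisets need a dimension that grows with the size of the multiset \citep{wagstaff19,wagstaff22,syed}. A narrow continuous network therefore cannot implement the hash function of $\walk{\ell}$ without collisions.

In this paper we allow collisions, and determine how many rounds it takes to recover from them. Our contributions are the following.
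\begin{enumerate}
\item We show that, for every $w>s$, a second-order network with $w$ channels and $T+2+\lfloor n^2s/w\rfloor$ rounds distinguishes all graphs that $\walk{\ell}$ distinguishes in $T$ rounds (Theorem~\ref{thm:upper} and Corollary~\ref{cor:const}). One choice of weights serves all real-labelled graphs with $n$ vertices. Taking $w=s+1$ gives feature dimension $2s+1$, independently of $n$, $\ell$ and $T$. For scalar labels, the dimension is three.

\item We show that in every continuous $\ell$-walk \MPNN that is as discriminating as three rounds of $\wl$, the dimensions of all rounds sum to $\Omega(n^2s)$ (Theorem~\ref{thm:lower}). The bound does not depend on $\ell$, and it holds even if the read-out sees the entire history of every pair of vertices.

\item We conclude that matching $\wl$ with $w$ channels takes $\Theta(n+n^2s/w)$ rounds (Theorem~\ref{thm:tradeoff}). In particular, the optimal number of rounds, $\Theta(n)$, is attained with $\mathcal{O}(ns)$ channels and not with $o(ns)$. The total number of matrix multiplications drops from $\Theta(n^3s)$ in the construction of \citet{hordan} to $\mathcal{O}(n^2s)$, and this is optimal for networks that use one product per channel.
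\end{enumerate}
Table~\ref{tbl} compares these bounds. As in the question of \citet{geerts}, dimension refers to the features and messages held by a pair of vertices. The multi layer perceptron (MLP) that updates a feature has a hidden layer, whose size we account for separately. It has at most $2n^2s+w+1$ neurons in the first result above, and it can be made as small as $w+1$ at the price of more rounds (Remark~\ref{rem:mlp}).

\begin{table}[t]
\centering
\begin{tabular}{lll}\hline
 & Feature dimension & Rounds\\\hline\hline
\citet{geerts} & $s_t=\binom{n^{\ell-1}+\ell s_{t-1}}{\ell s_{t-1}}$ & $T$\\
\citet{hordan}, $\ell=2$ & $2n^2s+1$ & $T$\\
Corollary~\ref{cor:const} & $s+w$, for any $w>s$ & $T+2+\lfloor n^2s/w\rfloor$\\
Corollary~\ref{cor:const}, $w=s+1$ & $2s+1$ & $T+n^2+1$\\
Theorem~\ref{thm:lower}, $T\geq3$ & any $d$ & $\Omega(n^2s/d)$ are necessary\\\hline
\end{tabular}
\caption{Continuous networks that distinguish all graphs with $n$ vertices and labels in $\Rb^s$ that $\walk{\ell}$ distinguishes in $T$ rounds.}\label{tbl}
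\end{table}

The upper bound builds on the dimension counting of \citet{sontag}, \citet{dym} and \citet{amir}, who take enough channels to exclude all collisions. We instead show that the collisions of all rounds draw on one common budget, and that each collision delays the refinement by at most one round. The lower bound combines the parity gadgets of \citet{cfi} with a Borsuk-Ulam theorem. Theorems of this kind were used for networks on multisets by \citet{wagstaff22} and \citet{syed}. Bounds on the product of depth and width were obtained by \citet{loukas} for standard \MPNNs of bounded precision. His communication arguments count bits, whereas our features are exact real numbers.

\paragraph{Organisation of the paper.}
Section~\ref{sec:prelim} recalls $\walk{\ell}$ and walk \MPNNs. Section~\ref{sec:narrow} presents the architecture and the two kinds of collision that it can suffer. The upper and lower bounds on the number of rounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. They are combined in Section~\ref{sec:tradeoff}, and Section~\ref{sec:conclude} lists what remains open.

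\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\ldots,n\}$, use $\ldbl\,\rdbl$ for multisets, and let $\Fb_2$ be the field with two elements. ``Almost every'' refers to Lebesgue measure.

\paragraph{Labelled graphs.}
Following \citet{geerts}, a graph $G$ consists of a set $V$ of $n$ vertices and a labelling $\eta:V^2\to\Rb^s$ of all pairs. Vertex labels are placed on loops, and non-edges carry a label of their own. A walk of length $\ell\geq2$ from $i$ to $j$ is any sequence of vertices $(i_0,\ldots,i_\ell)$ with $i_0=i$ and $i_\ell=j$. We adopt the usual conventions that no label occurs on both a loop and a non-loop, and that $\eta(i,j)$ determines $\eta(j,i)$. When two graphs are compared, these conventions apply to both together.

\paragraph{Refinements of labellings.}
Let $G$ and $G'$ be graphs with $n$ vertices, possibly equal, and let $\Omega$ be the disjoint union of their sets of pairs. Every labelling of $\Omega$ induces a partition of $\Omega$. For partitions $\pi$ and $\pi'$ we write $\pi\sqsubseteq\pi'$ if $\pi$ refines $\pi'$. We denote by $|\pi|$ the number of classes, and by $\pi\vee\pi'$ the finest partition that both $\pi$ and $\pi'$ refine.

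Let $\Phi(\pi)$ be the partition of $\Omega$ that groups pairs $(i,j)$ by the value of
\[
\Bigl(\pi(i,j),\ \ldbl\bigl(\pi(i,i_1),\pi(i_1,i_2),\ldots,\pi(i_{\ell-1},j)\bigr)\mid i_1,\ldots,i_{\ell-1}\rdbl\Bigr).
\]
Here $\pi(i,j)$ is the class of $(i,j)$, and the walks stay in the graph that contains $(i,j)$. Clearly $\Phi(\pi)\sqsubseteq\pi$, and $\pi\sqsubseteq\pi'$ implies $\Phi(\pi)\sqsubseteq\Phi(\pi')$. The procedure $\walk{\ell}$ starts from the partition $\omega_0$ given by the input labels and computes $\omega_{t+1}:=\Phi(\omega_t)$. It \emph{distinguishes} $G$ and $G'$ in $T$ rounds if some class of $\omega_T$ contains different numbers of pairs from the two graphs. The test $\wl$ is $\walk{2}$. We use three known facts.
\begin{enumerate}
\item[(F1)] The partition after $t$ rounds of $\walk{\ell}$ refines the one after $t$ rounds of $\wl$, and is refined by the one after $t\lceil\log_2\ell\rceil$ rounds of $\wl$ \citep{lichter}.
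\item[(F2)] On $n$ vertices, $\wl$ stabilises after at most $5(n-1)$ rounds \citep{doring}. Hence, if it distinguishes two graphs with $n$ vertices, it does so within $5n$ rounds.\footnote{One extra round accounts for their initial labelling, which includes the labels of the loops at both endpoints. A second one accounts for the comparison: if both graphs are stable after $r$ rounds and are not distinguished after $r+1$ rounds, then $\omega_{r+1}=\omega_r$.}
\item[(F3)] There are pairs of graphs with $n$ vertices that $\wl$ distinguishes, but only after $\Omega(n)$ rounds \citep{furer}.
\end{enumerate}

\paragraph{Walk \MPNNs.}
An $\ell$-walk \MPNN with $L$ rounds starts from $\eta^{(0)}:=\eta$ and computes, for $t\in[L]$,
\begin{align*}
\mathbf m^{(t)}(i,j)&:=\sum_{i_1,\ldots,i_{\ell-1}}\textsc{Msg}^{(t)}\bigl(\eta^{(t-1)}(i,i_1),\ldots,\eta^{(t-1)}(i_{\ell-1},j)\bigr)\in\Rb^{s'_t},\\
\eta^{(t)}(i,j)&:=\textsc{Upd}^{(t)}\bigl(\eta^{(t-1)}(i,j),\mathbf m^{(t)}(i,j)\bigr)\in\Rb^{s_t}.
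\end{align*}
We call $s_t$ the \emph{feature dimension} and $s'_t$ the number of \emph{channels} in round $t$. The network is \emph{continuous} if all its message and update functions are. The partition $\omega_t$ always refines the one induced by $\eta^{(t)}$ \citep[Proposition~4.1]{geerts}; the proof applies to two graphs as it does to one.

The \emph{history} of a pair $p$ is $(\eta^{(0)}(p),\ldots,\eta^{(L)}(p))$. The network \emph{distinguishes} two graphs if their multisets of histories differ. It distinguishes them \emph{in its last round} if already the multisets of the labels $\eta^{(L)}(p)$ differ. Our lower bound holds for the first, more generous, notion. Our upper bounds cover both.

\begin{remark}
Without a regularity assumption the question about dimension is trivial. The reals contain a subset of cardinality continuum that is linearly independent over $\mathbb Q$. If $\textsc{Msg}^{(t)}$ is an injection into this subset, then a single channel encodes all multisets of walks.\qed
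\end{remark}

\section{Narrow Walk Message Passing Neural Networks}\label{sec:narrow}
Fix a real analytic function $\sigma:\Rb\to\Rb$ that is not a polynomial, such as $\tanh$, the sigmoid or softplus. The architecture has two size parameters $w,h\geq1$, and we put $N:=(w+1)h$. Let $\bA^{(0)}_{ij}:=\eta(i,j)$. For $t\in[L]$ and $c\in[w]$ we define
\begin{align}
\bB^{(t)}_{ijc}&:=\sum_{i_1,\ldots,i_{\ell-1}}\ \prod_{r=1}^{\ell}\sigma\bigl(\mathbf a^{(t)}_{cr}\cdot\bA^{(t-1)}_{i_{r-1}i_r}+b^{(t)}_{cr}\bigr)\qquad(i_0=i,\ i_\ell=j),\label{eq:msg}\\
\bA^{(t)}_{ij}&:=\Bigl(\bA^{(0)}_{ij},\ \mathbf V^{(t)}\sigma\bigl(\mathbf U^{(t)}(\bA^{(t-1)}_{ij},\bB^{(t)}_{ij})+\mathbf u^{(t)}\bigr)\Bigr)\in\Rb^{s+w}.\label{eq:upd}
\end{align}
The matrix $\mathbf U^{(t)}$ has $N$ rows, $\mathbf V^{(t)}$ has size $w\times N$, and $\sigma$ acts entrywise. The vector of all weights is denoted by $\theta$.

Each channel in~(\ref{eq:msg}) is a product of $\ell$ matrices of size $n\times n$, as in \citet{maron} and \citet{geerts}. The update~(\ref{eq:upd}) keeps the input label and applies an MLP with one hidden layer of $N$ neurons. Since $\bA^{(0)}_{ij}$ forms the first $s$ entries of $\bA^{(t-1)}_{ij}$, this is a continuous $\ell$-walk \MPNN with $w$ channels and feature dimension $s+w$.

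Run the network on $G$ and $G'$. Let $\pi_t$ be the partition of $\Omega$ induced by $\bA^{(t)}$, and $\mu_t$ the one induced by $(\bA^{(t-1)},\bB^{(t)})$. By construction,
\begin{equation}\label{eq:chain}
\Phi(\pi_{t-1})\sqsubseteq\mu_t\sqsubseteq\pi_{t-1}\sqsubseteq\omega_0\qquad\text{and}\qquad\mu_t\sqsubseteq\pi_t\sqsubseteq\omega_0 .
\end{equation}
A round can deviate from $\walk{\ell}$ in two ways. First, the messages may miss a distinction, so that $\mu_t\neq\Phi(\pi_{t-1})$. We then say that round $t$ \emph{stalls} and put $f_t:=1$; otherwise $f_t:=0$. Second, the update may identify classes of $\mu_t$, which can undo the work of earlier rounds. We call $e_t:=|\mu_t|-|\pi_t|$ the number of \emph{merges} in round $t$. Stalls and merges are together called \emph{collisions}.

\section{Upper bound on the number of rounds}\label{sec:upper}
We first bound the number of collisions on an arbitrary input, and then the delay that they cause.

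\subsection{Counting collisions}
The following fact is standard; see for instance \citet{amir}.

\begin{lemma}\label{lem:indep}
For distinct vectors $\mathbf y_1,\ldots,\mathbf y_r$, the functions $(\mathbf a,b)\mapsto\sigma(\mathbf a\cdot\mathbf y_j+b)$ are linearly independent.
\end{lemma}
\begin{proof}
Choose $\mathbf a$ such that the numbers $z_j:=\mathbf a\cdot\mathbf y_j$ are distinct. Suppose that $\sum_jc_j\sigma(\lambda z_j+b)=0$ for all $\lambda$ and $b$. Differentiating $q$ times at $\lambda=0$ gives $\sigma^{(q)}(b)\sum_jc_jz_j^q=0$. No derivative of $\sigma$ vanishes identically, so $\sum_jc_jz_j^q=0$ for all $q\geq0$. By the Vandermonde determinant, all $c_j$ are zero.
\end{proof}

We next need a form of dimension counting in which equations from different rounds can be added up. Let the coordinates of $\theta\in\Rb^P$ be split into an ordered list of \emph{blocks}. Let $\mathcal F$ be a countable set of real analytic functions of $(x,\theta)\in\Rb^D\times\Rb^P$ that is closed under partial derivatives in $\theta$. At a given point $(x,\theta)$, a \emph{witness} for a block is a function in $\mathcal F$ that vanishes at the point and does not depend on later blocks. The \emph{rank} of the block is the dimension of the space spanned by the gradients of its witnesses at the point, taken with respect to the variables of that block.

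\begin{lemma}\label{lem:rank}
\textup{(i)} For almost every $\theta$ and for every $x$, the ranks of all blocks at $(x,\theta)$ sum to at most $D$.

\noindent\textup{(ii)} If a block has a witness that is not identically zero when only this block varies, then its rank is at least one.
\end{lemma}
\begin{proof}
(i) Suppose that the ranks at $(x,\theta)$ sum to more than $D$. Choose $D+1$ witnesses such that those chosen for any one block have independent gradients in that block. Their Jacobian is block triangular, so it has rank $D+1$. Now, for any $D+1$ functions in $\mathcal F$, the points at which they all vanish and have independent gradients form a smooth manifold of dimension $(D+P)-(D+1)=P-1$. Its projection to $\Rb^P$ has measure zero. There are only countably many choices of functions, so the bad $\theta$ form a null set.

(ii) Let $g$ be such a witness. By analyticity, some partial derivative of $g$ in the variables of the block is non-zero at the point. Take one of least order. This order is positive, so the derivative has the form $\partial_jg'$, where $g'$ is a derivative of $g$ that vanishes at the point. Then $g'$ is a witness with non-zero gradient.
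\end{proof}

\begin{proposition}\label{prop:budget}
For almost every $\theta$ the following holds. If $G$ and $G'$ have $n$ vertices and together use $k$ distinct labels, then
\[
\sum_{t=1}^L\bigl(f_t+\min(e_t,h)\bigr)\leq\frac{ks}{w}.
\]
\end{proposition}
\begin{proof}
The two graphs are described by a pattern $\Omega\to[k]$, which says which pair carries which label, and by the vector $x\in\Rb^{ks}$ of label values. There are finitely many patterns, so we may fix one. The entries of all $\bA^{(t)}$ and $\bB^{(t)}$, and the values of all hidden neurons, are then analytic functions of $(x,\theta)$. Let $\mathcal F$ be the ring generated over $\Zb$ by these functions and their partial derivatives in $\theta$ of all orders. It is countable and closed under such derivatives.

We order the weights by round. Within round $t$ there is first one block for each of the $w$ channels in~(\ref{eq:msg}), then one block $(\mathbf U^{(t)}_r,\mathbf u^{(t)}_r)$ for each hidden neuron $r\in[N]$, and finally the block $\mathbf V^{(t)}$. By Lemma~\ref{lem:rank}(i) with $D=ks$, it suffices to show that, at any point, the blocks of round $t$ have total rank at least $w(f_t+\min(e_t,h))$.

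\emph{Stalls.} Suppose that $f_t=1$. Then there are $p,q\in\Omega$ with $\bB^{(t)}_p=\bB^{(t)}_q$ whose walks give different multisets of $\ell$-tuples of $\bA^{(t-1)}$-labels. For each $c\in[w]$, the function $\bB^{(t)}_{pc}-\bB^{(t)}_{qc}$ is a witness for the block of channel $c$. As a function of this block, it is a non-trivial linear combination of products $\prod_{r}\sigma(\mathbf a_r\cdot\mathbf y_r+b_r)$, for distinct tuples $(\mathbf y_1,\ldots,\mathbf y_\ell)$. The factors have separate variables, so these products are linearly independent by Lemma~\ref{lem:indep}. By Lemma~\ref{lem:rank}(ii), each of the $w$ channel blocks has rank at least one.

\emph{Merges.} Let $e:=\min(e_t,h)$ and suppose that $e\geq1$. Within each class of $\pi_t$, connect the classes of $\mu_t$ by a tree. This gives a forest with $e_t$ edges. Keep $e$ of them, and represent their endpoints by pairs $p_j,q_j\in\Omega$ for $j\in[e]$. Write $\mathbf y_p:=(\bA^{(t-1)}_p,\bB^{(t)}_p)$ and
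\[
\psi(\mathbf a,b):=\bigl(\sigma(\mathbf a\cdot\mathbf y_{p_j}+b)-\sigma(\mathbf a\cdot\mathbf y_{q_j}+b)\bigr)_{j\in[e]}\in\Rb^e .
\]
The signed incidence vectors of the edges of a forest are linearly independent. By Lemma~\ref{lem:indep}, so are the components of $\psi$. Hence the values of $\psi$ span $\Rb^e$. Let $\mathbf Z$ be the $e\times N$ matrix whose $r$th column is $\psi(\mathbf U^{(t)}_r,\mathbf u^{(t)}_r)$. Its entries belong to $\mathcal F$. We distinguish two cases.

Suppose first that $\mathbf Z$ has rank $e$ at the point. Since $\bA^{(t)}_{p_j}=\bA^{(t)}_{q_j}$, the $we$ entries of $\mathbf V^{(t)}\mathbf Z^\top$ vanish there. They are witnesses for the block $\mathbf V^{(t)}$, and their gradients are independent because the rows of $\mathbf Z$ are. This block thus has rank at least $we$.

Suppose next that $\mathbf Z$ has rank less than $e$. Then more than $N-e\geq we$ of its columns lie in the span of the columns preceding them. Let column $r$ be one of these, and choose preceding columns $\mathbf z_1,\ldots,\mathbf z_a$ that form a basis of this span, where $0\leq a<e$. Some value of $\psi$ lies outside the span. Hence some minor of order $a+1$ of the matrix $(\mathbf z_1,\ldots,\mathbf z_a,\psi(\mathbf U^{(t)}_r,\mathbf u^{(t)}_r))$ is not identically zero as a function of the block of neuron $r$. This minor belongs to $\mathcal F$, vanishes at the point, and does not depend on later blocks. By Lemma~\ref{lem:rank}(ii), the block of neuron $r$ has rank at least one. The neuron blocks thus have total rank at least $we$.

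Stalls and merges were charged to different blocks, so their contributions add up.
\end{proof}

\subsection{Recovering from collisions}
A merge can erase a distinction made in the very first round. It is therefore conceivable that each merge forces the refinement to start over. We show that it costs only one round. To measure how far a partition $\pi$ is from refining a partition $\omega$, we use
\[
\Delta(\pi,\omega):=|\omega|-|\pi\vee\omega| .
\]
This number is non-negative, and it is zero precisely when $\pi\sqsubseteq\omega$.

\begin{lemma}\label{lem:defect}
\textup{(i)} If $\mu\sqsubseteq\pi$, then $\Delta(\mu,\omega)\leq\Delta(\pi,\omega)\leq\Delta(\mu,\omega)+|\mu|-|\pi|$.

\noindent\textup{(ii)} If $\pi\sqsubseteq\omega_0$ and $\Delta(\pi,\omega_d)>0$, then $\Delta(\Phi(\pi),\omega_d)<\Delta(\pi,\omega_d)$.
\end{lemma}
\begin{proof}
(i) We obtain $\pi$ from $\mu$ by uniting two classes $|\mu|-|\pi|$ times. Each step lowers the number of classes of the join with $\omega$ by zero or one.

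(ii) Let $\kappa:=\pi\vee\omega_d$ and $\kappa':=\Phi(\pi)\vee\omega_d$, so that $\kappa'\sqsubseteq\kappa$. The partition $\kappa$ refines $\omega_0$ but not $\omega_d$. Let $j\in[d]$ be the least index such that $\kappa$ does not refine $\omega_j$. From $\pi\sqsubseteq\kappa\sqsubseteq\omega_{j-1}$ we get $\Phi(\pi)\sqsubseteq\omega_j$. Since also $\omega_d\sqsubseteq\omega_j$, it follows that $\kappa'\sqsubseteq\omega_j$. Hence $\kappa'\neq\kappa$, and so $|\kappa'|>|\kappa|$.
\end{proof}

\begin{proposition}\label{prop:recover}
Let $\pi_0,\ldots,\pi_L$ and $\mu_1,\ldots,\mu_L$ be any partitions that satisfy~(\ref{eq:chain}), with $\pi_0\sqsubseteq\omega_0$. Let $F:=\sum_{t=1}^L(f_t+e_t)$.

\noindent\textup{(i)} There is a $d\in\{0,\ldots,L\}$ such that $(L-d)+\Delta(\pi_L,\omega_d)\leq F$.

\noindent\textup{(ii)} If $L\geq T+F$, then $\pi_t\sqsubseteq\omega_T$ for some $t\in\{0,\ldots,L\}$.
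\end{proposition}
\begin{proof}
We define counters $d_t$, starting from $d_0:=0$, and write $\Delta_t:=\Delta(\pi_t,\omega_{d_t})$. Thus $\Delta_0=0$. By Lemma~\ref{lem:defect}(i) we always have $\Delta_t\leq\Delta(\mu_t,\omega_{d_t})+e_t$. Each round $t$ is of one of three types.
\begin{itemize}
\item It \emph{advances} if $f_t=0$ and $\Delta_{t-1}=0$. We put $d_t:=d_{t-1}+1$. Then $\mu_t=\Phi(\pi_{t-1})\sqsubseteq\omega_{d_t}$, and so $\Delta_t\leq\Delta_{t-1}+e_t$.
\item It \emph{repairs} if $f_t=0$ and $\Delta_{t-1}>0$. We put $d_t:=d_{t-1}$. By Lemma~\ref{lem:defect}(ii), $\Delta_t\leq\Delta_{t-1}-1+e_t$.
\item It \emph{stalls} if $f_t=1$. We put $d_t:=d_{t-1}$. Since $\mu_t\sqsubseteq\pi_{t-1}$, we have $\Delta_t\leq\Delta_{t-1}+e_t$.
\end{itemize}
Let $R$ be the number of repairing rounds. Summing the inequalities gives $\Delta_L+R\leq\sum_te_t$. As $L-d_L=R+\sum_tf_t$, claim (i) holds with $d=d_L$.

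If $L\geq T+F$, this yields $d_L\geq T+\Delta_L$. When $\Delta_L=0$, we have $\pi_L\sqsubseteq\omega_{d_L}\sqsubseteq\omega_T$. Otherwise $d_L>T$, so some round $t$ advances from $d_{t-1}=T$. Then $\Delta_{t-1}=0$, which means that $\pi_{t-1}\sqsubseteq\omega_T$.
\end{proof}

\subsection{Simulating $\walk{\ell}$ on all real-labelled graphs}
\begin{theorem}\label{thm:upper}
Fix $n,s,w,h,L\geq1$ and $\ell\geq2$. For almost every $\theta$, the network~(\ref{eq:msg})--(\ref{eq:upd}) has the following properties. Let $G$ and $G'$ be any graphs with $n$ vertices that together use $k$ distinct labels from $\Rb^s$. Let $T\geq1$ and $E:=\lfloor ks/w\rfloor$.
\begin{enumerate}
\item[\textup{(a)}] If $L\geq T+E+T\lfloor E/h\rfloor$, then $\pi_t\sqsubseteq\omega_T$ for some $t\leq L$.
\item[\textup{(b)}] If $w>s$, $h>E$ and $L\geq T+E+2$, and if $\walk{\ell}$ distinguishes $G$ and $G'$ in $T$ rounds, then the network distinguishes them in its last round.
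\end{enumerate}
\end{theorem}
\begin{proof}
We take $\theta$ as in Proposition~\ref{prop:budget}, so that $\sum_t(f_t+\min(e_t,h))\leq E$.

(a) Call round $t$ \emph{heavy} if $e_t>h$. The number $q$ of heavy rounds is at most $\lfloor E/h\rfloor$. They split the other rounds into $q+1$ intervals $I$, some of which may be empty. The numbers $F_I:=\sum_{t\in I}(f_t+e_t)$ add up to at most $E$. Suppose that no $\pi_t$ refines $\omega_T$. We apply Proposition~\ref{prop:recover}(ii) to each interval, starting from the partition that precedes it, and find $|I|\leq T+F_I-1$. Therefore
\[
L\leq q+(q+1)(T-1)+E<T+E+T\lfloor E/h\rfloor,
\]
a contradiction.

(b) Since $h>E$, we have $\min(e_t,h)=e_t$ in every round, and so $F\leq E$. Since $w>s$, we have $E<k$. Proposition~\ref{prop:recover}(i) provides a $d\geq T+2$ with $\Delta(\pi_L,\omega_d)<k$.

We claim that no class of $\omega_d$ contains pairs from both graphs. Indeed, by looking at the first step of each walk, we see that $\omega_{T+1}(v,j)$ determines the multiset $\ldbl\omega_T(v,v')\mid v'\rdbl$. By looking at the last step, we see that $\omega_{T+2}(i,j)$ determines $\ldbl\omega_{T+1}(v,j)\mid v\rdbl$. So $\omega_{T+2}(i,j)$ determines the multiset of $\omega_T$-classes of its whole graph, and this multiset is different for $G$ and $G'$.

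Suppose now that $G$ and $G'$ have the same multiset of last-round labels. These labels include the input labels. Hence each of the $k$ classes of $\omega_0$ contains a pair from $G$ and a pair from $G'$ that lie in one class of $\pi_L$. By the claim, these two pairs lie in different classes of $\omega_d$. Thus, inside each class of $\omega_0$, the join $\pi_L\vee\omega_d$ unites at least two classes of $\omega_d$. This join refines $\omega_0$, so $\Delta(\pi_L,\omega_d)\geq k$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:const}
Let $T\geq1$, $E:=\lfloor n^2s/w\rfloor$ and $h:=E+1$. For almost every $\theta$, the network~(\ref{eq:msg})--(\ref{eq:upd}) with $L\geq T+E$ rounds distinguishes all graphs with $n$ vertices and labels in $\Rb^s$ that $\walk{\ell}$ distinguishes in $T$ rounds. If $w>s$ and $L\geq T+E+2$, it does so in its last round. In particular, feature dimension $2s+1$ and $T+n^2+1$ rounds suffice.
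\end{corollary}
\begin{proof}
Graphs with different multisets of input labels are distinguished in every round. All other pairs of graphs have $k\leq n^2$, and we apply Theorem~\ref{thm:upper}. For the last claim take $w=s+1$, which gives $E\leq n^2-1$.
\end{proof}

In the example from the introduction, with $n=10$, $s=1$ and $T=2$, the feature dimension goes down from more than $6\cdot10^{14}$ to three, at the price of using $54$ rounds.

\begin{remark}\label{rem:mlp}
In Corollary~\ref{cor:const} the update MLP has $N\leq2n^2s+w+1$ hidden neurons. Theorem~\ref{thm:upper}(a) allows smaller ones when the read-out uses histories. With $h=T$ there are $(w+1)T$ neurons, and $T+2E$ rounds suffice. With $h=1$ there are $w+1$ neurons, so the size of a layer does not depend on $n$ at all, and $T+E+TE$ rounds suffice.\qed
\end{remark}

\section{Lower bound on the number of rounds}\label{sec:lower}
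We now show that the term $n^2s/w$ cannot be avoided, whatever continuous message and update functions are used.

\begin{theorem}\label{thm:lower}
Let $n\geq18$, $m:=\lfloor(n-12)/6\rfloor$ and $\ell\geq2$. Suppose that a continuous $\ell$-walk \MPNN with $L$ rounds distinguishes all graphs with $n$ vertices and labels in $\Rb^s$ that $\wl$ distinguishes in three rounds. Then
\[
\sum_{t=1}^L\min(s_t,s'_t)\ \geq\ \frac{s\,m(m+1)}{336}.
\]
This holds even if only graphs with symmetric labellings are considered.
\end{theorem}

The output of a network is a multiset of $n^2$ histories, which has ample room to encode the input. A collision between two individual pairs of vertices is also not enough, since other pairs may make up for it. We therefore construct graphs in which the relevant information has to pass through the pairs among twelve particular vertices. Three large sets of real labels each hide one bit, and only the parity of the three bits is an invariant of the graph.

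\subsection{The graphs}\label{sec:graphs}
There are three \emph{sites} $i\in\Zb_3$. Site $i$ has four \emph{core} vertices $u(i,a,b)$ with $a,b\in\Fb_2$, and $2m$ \emph{leaves} $z(i,c,j)$ with $c\in\Fb_2$ and $j\in[m]$. We add at most five padding vertices to reach $n$ vertices in total. A \emph{core pair} is an ordered pair of core vertices, and all other pairs are called \emph{outer}.

The group $\Gamma:=\Fb_2^3$, with coordinates indexed by $\Zb_3$, acts on the vertices. Put $\delta(\gamma)_i:=\gamma_{i-1}+\gamma_i$. Then $\gamma\in\Gamma$ fixes the padding vertices and maps
\[
u(i,a,b)\mapsto u(i,a+\gamma_{i-1},b+\gamma_i),\qquad z(i,c,j)\mapsto z(i,c+\delta(\gamma)_i,j).
\]
The image of $\delta$ consists of the vectors of even weight. Its kernel is generated by $\rho:=(1,1,1)$, which fixes every vertex outside the core. The core pairs form $24$ orbits: four within each site, and two for each of the six ordered pairs of distinct sites.

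Give each $\Gamma$-orbit of unordered pairs of vertices, loops included, its own \emph{base label} in $\Rb^s$. Choose these labels at mutual distance at least $3$. Let $q:=s\,m(m+1)/2$, and let $S$ be the unit sphere in $\Rb^q$. We regard a point of $S$ as a family of vectors in $\Rb^s$ indexed by the unordered pairs $\{j,j'\}$ from $[m]$, with $j=j'$ allowed. For $x=(x_0,x_1,x_2)\in S^3$, the graph $G(x)$ is obtained from the base labelling by adding
\[
(-1)^c\,x_i^{jj'}\quad\text{to the label of}\quad\{z(i,c,j),z(i,c,j')\}
\]
for all $i$, $c$, $j$ and $j'$. This labelling is symmetric, and each label still determines its base label.

For $\varepsilon\in\Fb_2^3$ write $\varepsilon x:=((-1)^{\varepsilon_i}x_i)_{i\in\Zb_3}$. By construction,
\begin{equation}\label{eq:iso}
\gamma\in\Gamma\text{ is an isomorphism from }G(x)\text{ to }G(\delta(\gamma)x).
\end{equation}
In particular, $\rho$ is an automorphism of every $G(x)$. We compare $G(x)$ with $G(x')$, where $x':=(-x_0,x_1,x_2)$.

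\begin{proposition}\label{prop:dist}
For every $x\in S^3$, $\wl$ distinguishes $G(x)$ and $G(x')$ in three rounds.
\end{proposition}
\begin{proof}
For each site $i$ fix $j,j'$ with $x_i^{jj'}\neq0$. Call the label of $\{z(i,0,j),z(i,0,j')\}$ in $G(x)$ the \emph{mark} of site $i$. In either graph, the mark occurs on exactly one unordered pair, of the form $\{z(i,c_i,j),z(i,c_i,j')\}$. We have $(c_0,c_1,c_2)=(0,0,0)$ in $G(x)$ and $(1,0,0)$ in $G(x')$.

For a core vertex $u=u(i,a,b)$ put $\nu(u):=a+b+c_i$. The quantity $a+b+c$ is $\Gamma$-invariant, so it is determined by the label of $\{u(i,a,b),z(i,c,\cdot)\}$. Hence $\nu(u)$ can be read from the labels of any walk of length two that starts in $u$ and whose second step carries the mark of site $i$. The same is true for the reversed walks.

After two rounds of $\wl$, the class of a pair $(v,v')$ determines the labels of the loops at $v$ and $v'$. It also determines the label sequences of all walks of length two that start in $v$, and of all those that end in $v'$. For a core pair, it thus determines both sites as well as $\nu(v)$ and $\nu(v')$.

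For $u=u(i,a,b)$ and $u'=u(i+1,a',b')$ put $\beta(u,u'):=b+a'$. This is $\Gamma$-invariant, so it is determined by the label of $\{u,u'\}$. Let $u_0,u_1,u_2$ be core vertices at sites $0,1,2$. Through the walk $(u_0,u_1,u_2)$, the class of $(u_0,u_2)$ after three rounds determines
\[
\nu(u_0)+\nu(u_1)+\nu(u_2)+\beta(u_0,u_1)+\beta(u_1,u_2)+\beta(u_2,u_0)=c_0+c_1+c_2 .
\]
This sum is $0$ in $G(x)$ and $1$ in $G(x')$. So the class of $(u_0,u_2)$ in $G(x)$ does not occur in $G(x')$.
\end{proof}

\subsection{The core is a bottleneck}
Fix an $\ell$-walk \MPNN with $L$ rounds, and write $\eta^{(t)}(p;x)$ for the label that it gives to the pair $p$ of $G(x)$ in round $t$.

\begin{proposition}\label{prop:neck}
Suppose that $x\in S^3$ satisfies
\begin{equation}\label{eq:blind}
\eta^{(t)}(p;\varepsilon x)=\eta^{(t)}(p;x)\qquad\text{for all core pairs $p$, all $\varepsilon\in\Fb_2^3$ and all $t\leq L$.}
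\end{equation}
Then the network does not distinguish $G(x)$ and $G(x')$.
\end{proposition}
\begin{proof}
Let $\tau$ be the permutation that maps $u(0,a,b)\mapsto u(0,a+1,b)$ and $z(0,c,j)\mapsto z(0,c+1,j)$, and fixes all other vertices. It commutes with $\rho$. We prove that, for all $t$,
\begin{equation}\label{eq:outer}
\eta^{(t)}(\tau v,\tau v';x')=\eta^{(t)}(v,v';x)\qquad\text{for every outer pair }(v,v').
\end{equation}
This suffices. By~(\ref{eq:blind}) and~(\ref{eq:outer}), the bijection that fixes core pairs and applies $\tau$ to outer pairs preserves histories.

\emph{Core pairs.} We first derive a weaker version of~(\ref{eq:outer}) for a core pair $(v,v')$:
\begin{equation}\label{eq:core}
\ldbl\eta^{(t)}(\tau v,\tau v';x'),\ \eta^{(t)}(\tau v,\rho\tau v';x')\rdbl=\ldbl\eta^{(t)}(v,v';x),\ \eta^{(t)}(v,\rho v';x)\rdbl .
\end{equation}
By~(\ref{eq:iso}) and~(\ref{eq:blind}), the labels of core pairs are the same in $G(x)$ and $G(x')$, and they are $\Gamma$-invariant. The vertices $v$ and $v'$ occupy at most two sites. Choose $\gamma$ such that $\delta(\gamma)$ agrees with $(1,0,0)$ on these sites. A core vertex $u(i,a,b)$ is determined up to $\rho$ by $i$ and $a+b$. Hence $\tau v\in\{\gamma v,\rho\gamma v\}$ and $\tau v'\in\{\gamma v',\rho\gamma v'\}$. Applying $\gamma$ or $\rho\gamma$ to the two pairs on the right of~(\ref{eq:core}) therefore gives the two pairs on the left, in some order.

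\emph{Base case.} On the whole of site $i$, the permutation $\tau$ agrees with every $\gamma$ for which $(\gamma_{i-1},\gamma_i)$ equals $(1,0)$ if $i=0$, and $(0,0)$ otherwise. The remaining coordinate $\gamma_{i+1}$ occurs in $\delta(\gamma)_{i'}$ for both other sites $i'$. We can thus choose it so that $\gamma$ also agrees with $\tau$ on the leaves of one further site. Consequently, on any outer pair, $\tau$ agrees with some element of $\Gamma$, and so it preserves the base label. It also carries the perturbations of $G(x)$ to those of $G(x')$, because it exchanges the two values of $c$ exactly at site $0$. This proves~(\ref{eq:outer}) for $t=0$.

\emph{Inductive step.} Assume~(\ref{eq:outer}) for round $t-1$, and fix a sequence of labels $\mathbf y_1,\ldots,\mathbf y_\ell$. Let $\mathbf Y_r$ and $\mathbf Y'_r$ be the $0/1$ matrices that indicate the pairs with label $\mathbf y_r$ after round $t-1$, in $G(x)$ and in $G(x')$ respectively. Let $\mathbf Q:=(\mathbf I+\mathbf P)/2$, where $\mathbf P$ is the permutation matrix of $\rho$. Then $\mathbf Q^2=\mathbf Q$. Since $\rho$ is an automorphism of both graphs, $\mathbf Q$ commutes with all $\mathbf Y_r$ and $\mathbf Y'_r$.

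The entry $(\mathbf Y_r\mathbf Q)_{v,v'}$ is the average of $(\mathbf Y_r)_{v,v'}$ and $(\mathbf Y_r)_{v,\rho v'}$. Using the induction hypothesis for outer pairs and~(\ref{eq:core}) for core pairs, we obtain $(\mathbf Y'_r\mathbf Q)_{\tau v,\tau v'}=(\mathbf Y_r\mathbf Q)_{v,v'}$ for \emph{all} $v$ and $v'$. Multiplying these matrices gives
\[
(\mathbf Y'_1\cdots\mathbf Y'_\ell\,\mathbf Q)_{\tau v,\tau v'}=(\mathbf Y_1\cdots\mathbf Y_\ell\,\mathbf Q)_{v,v'} .
\]
If $(v,v')$ is outer, then $\rho$ fixes $v$ and $\tau v$, or it fixes $v'$ and $\tau v'$. As $\mathbf Q$ may be moved to either end of the products, it can then be dropped on both sides. So the number of walks with label sequence $\mathbf y_1,\ldots,\mathbf y_\ell$ is the same from $v$ to $v'$ in $G(x)$ as from $\tau v$ to $\tau v'$ in $G(x')$. This holds for every sequence, so the two pairs receive the same message. They also have the same previous label, and~(\ref{eq:outer}) follows for round $t$.
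\end{proof}

\subsection{Forcing collisions in the core}
It remains to find an $x$ that satisfies~(\ref{eq:blind}). We use a special case of the Borsuk-Ulam theorem for products of spheres \citep{fadell,ramos}, and include its short proof.

\begin{lemma}\label{lem:bu}
Let $g_1,\ldots,g_K:S^3\to\Rb$ be continuous, where $S^3$ is the product of three copies of the unit sphere in $\Rb^q$ and $K<q$. Suppose that for each $j$ there is a non-zero $\chi_j\in\Fb_2^3$ with $g_j(\varepsilon x)=(-1)^{\chi_j\cdot\varepsilon}g_j(x)$ for all $\varepsilon$ and $x$. Then the $g_j$ have a common zero.
\end{lemma}
\begin{proof}
The functions form a section of a sum of $K$ real line bundles over $(\Rb\mathrm P^{q-1})^3$. The mod $2$ cohomology ring of this space is $\Fb_2[\xi_0,\xi_1,\xi_2]/(\xi_0^q,\xi_1^q,\xi_2^q)$, and the top Stiefel-Whitney class of the sum is $\prod_j(\chi_j\cdot\xi)$. This is a non-zero polynomial of degree $K<q$, so it is non-zero in the quotient ring. Hence every section has a zero.
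\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w_t:=\min(s_t,s'_t)$, and suppose that $168\sum_tw_t<q$. Let $\mathbf g^{(t)}(p;x)\in\Rb^{w_t}$ be the feature $\eta^{(t)}(p;x)$ if $s_t\leq s'_t$, and the message $\mathbf m^{(t)}(p;x)$ otherwise. It depends continuously on $x$. Choose a representative $p$ from each of the $24$ orbits of core pairs. For each representative, each $t\in[L]$ and each of the seven non-zero $\chi\in\Fb_2^3$, consider the coordinates of
\[
x\mapsto\sum_{\varepsilon\in\Fb_2^3}(-1)^{\chi\cdot\varepsilon}\,\mathbf g^{(t)}(p;\varepsilon x).
\]
These are $168\sum_tw_t<q$ functions of the kind required by Lemma~\ref{lem:bu}. Let $x$ be a common zero. All non-trivial Fourier coefficients of $\varepsilon\mapsto\mathbf g^{(t)}(p;\varepsilon x)$ vanish, so this map is constant for every representative $p$. By~(\ref{eq:iso}) we have $\mathbf g^{(t)}(\gamma p;\varepsilon x)=\mathbf g^{(t)}(p;(\varepsilon+\delta(\gamma))x)$, so it is constant for every core pair.

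Now~(\ref{eq:blind}) follows by induction on $t$. The input labels of core pairs do not depend on $\varepsilon$. In round $t$, either the new feature is $\mathbf g^{(t)}$ itself, or it is computed from the previous feature and $\mathbf g^{(t)}$. By Propositions~\ref{prop:dist} and~\ref{prop:neck}, three rounds of $\wl$ distinguish $G(x)$ and $G(x')$, but the network does not. Hence $168\sum_tw_t\geq q=s\,m(m+1)/2$.
\end{proof}

By (F1), the theorem applies to every network that is as discriminating as $T\geq3$ rounds of $\walk{\ell}$. Taking $L=3$ shows that a continuous network cannot keep pace with $\walk{\ell}$ round by round, across graphs, unless some $s_t$ is $\Omega(n^2s)$. The additional rounds in Corollary~\ref{cor:const} are thus inherent in any use of small dimensions.

\section{Simulation of $\wl$ by graph neural networks}\label{sec:tradeoff}
We say that a network \emph{matches} $\wl$ if, among graphs with $n$ vertices and labels in $\Rb^s$, it distinguishes exactly the pairs that $\wl$ distinguishes.

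\begin{theorem}\label{thm:tradeoff}
Fix $\ell\geq2$ and let $n$ be sufficiently large. The following bounds hold with constants that depend only on $\ell$.
\begin{enumerate}
\item[\textup{(a)}] For all $s,w\geq1$, the least number of rounds of a continuous $\ell$-walk \MPNN that has at most $w$ channels in every round and matches $\wl$ is $\Theta(n+n^2s/w)$.
\item[\textup{(b)}] For all $s\geq1$ and $d\geq2s+1$, the least number of rounds of a continuous $\ell$-walk \MPNN that has feature dimension at most $d$ and matches $\wl$ in its last round is $\Theta(n+n^2s/d)$.
\end{enumerate}
In both cases the upper bound is attained by the architecture~(\ref{eq:msg})--(\ref{eq:upd}) for almost all weights.
\end{theorem}
\begin{proof}
By (F1), no $\ell$-walk \MPNN distinguishes more graphs than $\wl$. By (F1) and (F2), $\walk{\ell}$ distinguishes in $T=5n$ rounds all graphs that $\wl$ distinguishes. Corollary~\ref{cor:const} then gives $5n+\lfloor n^2s/w\rfloor$ rounds in case (a). In case (b) we take $w:=d-s$. Then $w>s$ and $w\geq d/2$, so $5n+2+\lfloor2n^2s/d\rfloor$ rounds suffice.

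Conversely, Theorem~\ref{thm:lower} shows that $\Omega(n^2s/w)$ rounds are needed in case (a), and $\Omega(n^2s/d)$ in case (b). Moreover, a network with $L$ rounds distinguishes only graphs that $\wl$ distinguishes in $L\lceil\log_2\ell\rceil$ rounds. By (F3), this forces $L=\Omega(n)$.
\end{proof}

\begin{remark}
For $\ell=2$, each channel of~(\ref{eq:msg}) costs one multiplication of $n\times n$ matrices. For any $w$ with $s<w=\mathcal O(ns)$, our network matches $\wl$ using $w\cdot\mathcal O(n+n^2s/w)=\mathcal O(n^2s)$ multiplications in total. By Theorem~\ref{thm:lower}, every continuous network with one multiplication per channel needs $\Omega(n^2s)$ of them. The network of \citet{hordan} uses $2n^2s+1$ multiplications in each of $\Theta(n)$ rounds.\qed
\end{remark}

\begin{remark}
To obtain one vector per graph, let $\mathbf y_p$ be the last-round label or the history of the pair $p$, and append the sum read-out
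\[
\Bigl(\sum_{p}\sigma(\mathbf a_r\cdot\mathbf y_p+b_r)\Bigr)_{r\in[2n^2s+1]}
\]
used by \citet{amir} and \citet{hordan}. For almost all weights, this loses no distinction. Indeed, treat each $(\mathbf a_r,b_r)$ as a further block, and let $x\in\Rb^{2n^2s}$ list the labels of two graphs. If their multisets differ but their read-outs agree, then each of the $2n^2s+1$ new blocks has rank at least one, by Lemmas~\ref{lem:indep} and~\ref{lem:rank}(ii). This is excluded by Lemma~\ref{lem:rank}(i). The read-out vector is stored once per graph and takes no part in message passing.\qed
\end{remark}

\section{Conclusion}\label{sec:conclude}
Continuous $\ell$-walk \MPNNs can match $\wl$ on all real-labelled graphs of a given size with a feature dimension that does not depend on that size. The price is paid in rounds: with $w$ channels, $\Theta(n+n^2s/w)$ rounds are necessary and sufficient. For fixed $w$, longer walks do not reduce the term $n^2s/w$, since the lower bound holds for every $\ell$.

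Three questions remain. The constants in our two bounds are far apart, and we have not tried to optimise the one in the lower bound. We reach the optimal number of rounds with update MLPs whose hidden layer grows with $n$, and we do not know whether $\mathcal O(w)$ hidden neurons would do. Finally, our networks compute with exact real numbers, like the earlier ones in Table~\ref{tbl}, and we give no bound on how far apart the embeddings of distinguishable graphs are.

\end{document}
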